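# Three Hidden Confounders Make Front-door Adjustment with Limited Graph Knowledge All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Shanmugam and Kocaoglu showed that a confounded causal effect can be computed without the causal graph, provided the children of the treatment are known and some set of variables passes three conditional independence tests. They find this set by exhaustive search and ask for a scalable replacement. We determine how far their method can be improved.

For an outcome in $[0,1]$, Manski's assumption-free bounds give the average treatment effect to within $1/2$. With $p$ observed variables, subset search gives it to any fixed accuracy in time $2^p\,\mathrm{poly}(p)$. We prove that nothing lies in between in the worst case. Under the randomized Strong Exponential Time Hypothesis, no algorithm attains error $1/2-\delta$ in time $2^{(1-\delta)p}$, for any $\delta>0$. This holds even if the algorithm receives the exact distribution, the distribution is faithful and learnable from polynomially many samples, and a valid set is promised to exist.

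The hard models have three unobserved confounders, and this number is sharp. With two, $p$ tests produce the adjustment formula, although checking the promise remains exponentially hard. With one, $2p$ tests do both.

## 1 Introduction

When a treatment $t$ and an outcome $y$ have an unobserved common cause, their joint distribution says little about the effect of one on the other. For $y\in[0,1]$, it confines the average treatment effect (ATE) to an interval of length one (Manski, 1990). Front-door adjustment (Pearl, 1995) shrinks this interval to a point by using mediators, but choosing them normally requires the causal graph.

Shah et al. (2023) removed most of this requirement. Their analyst knows only that $y$ is a descendant of $t$, that the two are confounded, and which variables are the children of $t$. A set of variables satisfying three testable independence statements then yields a front-door formula. We call such a set a *certificate*.

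Their algorithm looks for a certificate among all subsets of the remaining variables. They regard the exponential cost as inherent, without proving a lower bound, and propose continuous optimization as a route to scalable approximations. Hardness of finding a certificate would not close that route. The analyst wants a number, and an approximate solution of the search problem might still give a good approximation of the effect. This leads to our question: *if a certificate exists, how accurately can the effect be estimated in less time than subset search takes?*

**Contributions.** We show that the best worst-case error of a substantially faster algorithm is $1/2$, which Manski's interval already gives without any side information. In our hard models the effect lies near one of the two ends of that interval, and deciding which end is as hard as satisfiability. The result is sharp in the error, in the base of the exponential, and in the number of confounders. Table 1 gives the full classification.

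| Unobserved confounders | Decide whether a certificate exists | Estimate the ATE to within $1/2-\delta$, given that one exists |
|---|---|---|
| 1 | $2p$ tests | $p$ tests |
| at most 2 | time $2^p$ | $p$ tests |
| at most 3, or unrestricted | time $2^p$ | time $2^p$ |

*Table 1. "Time $2^p$" means that $2^p\mathrm{poly}(p)$ suffices and that the base 2 cannot be lowered under the randomized Strong Exponential Time Hypothesis (SETH).*

### 1.1 Related Work

**Front-door adjustment with a graph:** Given the graph, front-door sets can be found in polynomial time (Jeong et al., 2022) and even in linear time (Wienöbst et al., 2024). Van der Zander et al. (2026) give fast algorithms for the broader criterion of Wu and Robeva (2026), including when the input is a partial ancestral graph (PAG). Our input is a distribution.

**Hardness in causal inference:** Learning an optimal Bayesian network is NP-hard in the large-sample limit (Chickering et al., 2004), whereas sparse faithful models need only polynomially many tests (Claassen et al., 2013). Franquesa Monés et al. (2026) bound from below the number of tests needed for structure learning. Wang and Zhou (2026) prove that orienting a PAG under background knowledge is NP-hard. Closest to our problem, Amin and Wilson (2024) show that finding a set which makes two variables independent is NP-hard. These results concern structure and do not limit how well an effect can be approximated. Bhattacharya and Sen (2025) prove hardness of computing effects in a different setting, a fully specified model with interference between units.

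**Techniques:** We use the isolation theorems of Valiant and Vazirani (1986) and Calabro et al. (2008). Our encodings of formulas follow Cygan et al. (2016) and Pătraşcu and Williams (2010). Combining independent distributions to remove unwanted independences goes back at least to Geiger and Pearl (1993). Our main gadget starts from the familiar contrast between a confounder and an M-shaped collider (Greenland, 2003). It makes the two observationally identical and amplifies the difference between their effects to the full length of Manski's interval.

## 2 Preliminaries and Problem Formulation

**Notations.** A *bit* takes values in $\{-1,+1\}$. The treatment is a bit, $y\in[0,1]$, and
$$\mathrm{ATE}=\mathbb E[y\mid do(t=+1)]-\mathbb E[y\mid do(t=-1)].$$
We write $\perp$ for independence and $\perp_d$ for d-separation. Every node is its own ancestor. Algorithms may be randomized and must succeed with probability at least $2/3$.

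**Semi-Markovian models.** A semi-Markovian causal model (SMCM) is a causal Bayesian network on a set $\mathcal V$ of $p$ observed variables and a set of unobserved *confounders*. The confounders are parentless and mutually independent, and each may have any number of children. Every observed variable may also use private noise.

We call an SMCM *admissible* if its observed distribution is strictly positive, every conditional independence among observed variables is a d-separation (faithfulness), and the assumptions of Shah et al. hold.

**Assumption 1.** There is a directed path from $t$ to $y$.

**Assumption 2.** Some confounder $u_0$ is a parent of both $t$ and $y$.

**Assumption 3.** The analyst is given the set $\mathbf b$ of children of $t$.

We take $y\notin\mathbf b$ and put $\mathcal Z=\mathcal V\setminus(\{t,y\}\cup\mathbf b)$.

### 2.1 Adjustment using a certificate

**Definition 1.** A *certificate* is a pair of disjoint sets $\mathbf z^{(i)},\mathbf z^{(o)}\subseteq\mathcal Z$ such that
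$$\mathbf b\perp_d y\mid t,\mathbf z^{(i)},\mathbf z^{(o)},\tag{1}$$
$$\mathbf z^{(i)}\perp_d t\qquad\text{and}\qquad \mathbf z^{(o)}\perp_d t\mid\mathbf b,\mathbf z^{(i)}.\tag{2}$$
Its *size* is $|\mathbf z^{(i)}|+|\mathbf z^{(o)}|$.

**Fact 1** (Shah et al., 2023, Theorem 2). *If an admissible SMCM has a certificate, then with $\mathbf s=(\mathbf b,\mathbf z^{(i)})$,*
$$\mathbb P(y\mid do(t))=\sum_{\mathbf s}\mathbb P(\mathbf s\mid t)\sum_{t'}\mathbb P(y\mid\mathbf s,t')\,\mathbb P(t').\tag{3}$$

With or without a certificate, the ATE lies in Manski's interval
$$[\Lambda,\Lambda+1],\qquad \Lambda=\mathbb E[ty]-\mathbb P(t=+1)\in[-1,0].\tag{4}$$
The midpoint of this interval has error at most $1/2$.

### 2.2 Inputs and complexity assumptions

We work with distributions for which testing and learning are both easy. Our lower bounds therefore do not rest on the difficulty of high-dimensional independence testing.

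**Definition 2.** An SMCM is *$\kappa$-regular*, for an integer $\kappa$, if:

1. Each observed variable is a string of at most $\kappa$ bits. The strings of $y$ stand for distinct rational numbers in $[0,1]$.
2. The observed density $f$, taken relative to the uniform distribution, lies in $[1/\kappa,\kappa]$.
3. As a multilinear polynomial in the bits, $f$ has degree at most $\kappa$. Its coefficients are integer multiples of $1/Q$, where $Q=2^{\kappa\lceil\log_2p\rceil}$.

An algorithm receives the coefficients of $f$, the values of $y$, and the names of $t$, $y$ and $\mathbf b$. We prove the next lemma in Appendix A.

**Lemma 1.** *Fix $\kappa$. In a $\kappa$-regular SMCM:*

*(a) Every conditional independence can be tested exactly in polynomial time.*

*(b) Every conditional independence that fails does so by at least $1/(2\kappa Q^2)$ in total variation.*

*(c) Polynomially many samples determine $f$ exactly, with high probability.*

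*(d) For any $\mathbf s$, the ATE given by (3) can be computed to within $\gamma$ in time $\mathrm{poly}(p,1/\gamma)$.*

Randomized SETH states that for every $\gamma>0$ there is an $r$ such that $r$-SAT on $N$ variables has no $O(2^{(1-\gamma)N})$-time algorithm. *Unique $r$-SAT* is $r$-SAT with the promise of at most one satisfying assignment.

**Fact 2.** *If Unique 3-SAT has a polynomial-time algorithm, then $\mathrm{NP}=\mathrm{RP}$* (Valiant and Vazirani, 1986). *Under randomized SETH, for every $\gamma>0$ there is an $r$ such that Unique $r$-SAT has no $O(2^{(1-\gamma)N})$-time algorithm* (Calabro et al., 2008).

## 3 Front-door Adjustment Is All or Nothing

We first state the main lower bound. We then give algorithms that match it and discuss methods based on independence tests.

### 3.1 Effect estimation with three confounders

We provide a proof of the following theorem in Appendix B.

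**Theorem 1 (All or nothing).** *Fix $\delta\in(0,1/2)$ and $\lambda\in[-1,0]$. There is a $\kappa$ for which the following holds. Consider the admissible $\kappa$-regular SMCMs with three confounders, one child of $t$, exactly one certificate, and*
$$|\mathrm{ATE}-\lambda|\le\delta\qquad\text{or}\qquad|\mathrm{ATE}-(\lambda+1)|\le\delta .$$
*The problem of deciding which alternative holds has:*

*(a) no polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$;*

*(b) no $O(2^{(1-\delta)p})$-time algorithm, under randomized SETH;*

*(c) for every sufficiently large fixed $K$, no $O(p^{(1-\delta)K})$-time algorithm on the instances whose certificate has size $K$, under randomized SETH.*

Any estimate with error less than $1/2-\delta$ decides between the alternatives. Hence the midpoint of (4) is worst-case optimal among algorithms that are exponentially faster than subset search.

Two choices of $\lambda$ illustrate the theorem. For $\lambda=0$, it is hard to tell a treatment with almost no average effect from one that almost determines the outcome. For $\lambda=-1/2$, it is hard to find the sign of an effect of magnitude about $1/2$.

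Shah et al. also experiment with a search restricted to small sets. Part (c) shows that the exponent of that search is asymptotically optimal.

### 3.2 Algorithms for ATE estimation

Define
$$I=\{v\in\mathcal Z: v\perp t\},\qquad O=\{v\in\mathcal Z\setminus I: v\perp t\mid\mathbf b,I\}.$$
Each set is found with fewer than $p$ tests. We prove the next theorem in Appendix D.

**Theorem 2 (Matching algorithms).** *Consider an admissible SMCM.*

*(a) If some partition of $\mathbf z\subseteq\mathcal Z$ is a certificate, then so is $(\mathbf z\cap I,\ \mathbf z\setminus I)$. Hence $O(2^p)$ tests find a certificate if one exists, and $O(p^K)$ tests find one of size at most $K$ if one exists.*

*(b) Suppose that no member of $I$ has two unobserved parents, which is always so when there are at most two confounders. If a certificate exists, then (3) holds with $\mathbf s=(\mathbf b,I)$.*

*(c) If there is one confounder, then a certificate exists if and only if $(I,O)$ is a certificate.*

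By Lemma 1, these test counts give running times on regular inputs, up to polynomial factors. Part (b) obtains the formula without finding a certificate. The next theorem, proved in Appendix E, shows that certification itself is already hard in that setting.

**Theorem 3 (Certification with two confounders).** *For every $\delta\in(0,1/2)$ there is a $\kappa$ for which the following holds. Deciding whether an admissible $\kappa$-regular SMCM with at most two confounders has a certificate is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under randomized SETH, it is impossible in time $O(2^{(1-\delta)p})$.*

### 3.3 Relation to test-based and PAG-based algorithms

Theorem 1 applies to all algorithms, including continuous relaxations and methods that first learn a PAG. For algorithms that see only samples and the answers to independence tests, the same construction gives an unconditional bound. Here we do not require regularity. The proof is in Appendix F.

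**Proposition 1.** *Fix $p\ge6$, $\delta\in(0,1/2)$ and any sample size. Suppose that an algorithm uses the samples and at most $q$ exact conditional independence queries. If it estimates the ATE to within $1/2-\delta$ in every admissible SMCM with $p$ observed variables, three confounders and a certificate, then $q\ge 2^p/384$.*

## 4 A Class of Hard SMCMs

Let $H$ be a hypergraph on an $n$-element set $X$, whose edges are nonempty and have size at most $R$. Fix an integer $1\le k\le n$ and two vertices $w_+,w_-\in X$. A *solution* is a $k$-subset of $X$ that contains no edge.

The observed variables are $t,b,m,y$ and the *covariates* $x\in X$, so $p=n+4$. We construct their distribution from $(H,k,w_+,w_-)$ alone. The causal graph will depend on the solution.

### 4.1 The graph

For $A\subseteq X$, write $\bar A=X\setminus A$. The graph $\mathcal G_A$ has the following edges:

- $t\to b\to m\to y$ and $t\leftarrow u_0\to y$;
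- $b\leftarrow x\to y$ for each $x\in A$;
- $b\leftarrow u_1\to x\leftarrow u_2\to y$ for each $x\in\bar A$;
- a complete acyclic graph on $X$ in which $A$ precedes $\bar A$.

Thus a covariate in $A$ is a common cause of $b$ and $y$, and a covariate in $\bar A$ is a collider between them.

### 4.2 The distribution

Choose dyadic rationals $\theta\in(0,\delta/12]$ and $\rho\in(0,1)$ with $|\rho-(\lambda+1)|\le\theta$. Choose an integer $L$ with $e^{-L/512}\le\theta$. Let $\varepsilon$ and $\eta$ be the largest powers of two with $\varepsilon\le1/(8n)$ and $\eta\le 1/(8n^R)$.

The treatment is uniform. The other variables collect their bits from seven *layers*, which are independent given $t$. Below, $b_j,m_j,y_j,x^{(j)}$ are the bits that layer $j$ contributes to $b,m,y,x$. We write $S_j=\varepsilon\sum_{x\in X}x^{(j)}$, so that $|S_j|\le1/8$.

**Selecting the certificate.** Layer 1 has density
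$$f_1=1+(b_1+y_1)S_1+b_1y_1\Big(S_1^2-\varepsilon^2(n-k)+\eta\sum_{e\in H}\prod_{x\in e}x^{(1)}\Big).$$
In this layer, a set of covariates makes $b_1$ and $y_1$ independent exactly when it is a solution.

**Enforcing faithfulness.** Given $t$, layers 2 to 5 have densities
$$\begin{aligned}
f_2&=1+\varepsilon^2\textstyle\sum_{\{v,x\}\subseteq X,\ v\ne x}v^{(2)}x^{(2)},\\
f_3&=\big(1+b_3(t/4+S_3)\big)\big(1+b_3m_3/2\big),\\
f_4&=\big(1+b_4m_4/2\big)\big(1+y_4(t/4+m_4/4+S_4)\big),\\
f_5&=\big(1+b_5t/2\big)\big(1+(2\rho-1)y_5t\big)\big(1+(1-2\theta)\hat t\,t\big).
\end{aligned}$$
Here $\hat t$ is one more bit of $y$. In the causal model $t=u_0$, and the bits of $y$ read $u_0$ wherever these formulas show $t$.

**Amplifying the effect.** There is one further layer for each $\sigma\in\{+,-\}$; we suppress $\sigma$ from its internal notation. For $\tau=\pm1$ and $l=1,\dots,L$, take independent triples of bits $(B_{\tau l},\alpha_{\tau l},Y_{\tau l})$. All the triples have the same one of the following two densities:
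$$\text{fork: }\ (1+\alpha B/2)(1+\alpha Y/2),\qquad\qquad\text{collider: }\ 1+\alpha(B+Y)/2.\tag{5}$$
The observed bits of the layer are as follows.

- The covariate $w_\sigma$ receives all the bits $\alpha_{\tau l}$.
- The child $b$ receives the bits $B_{t,l}$.
- The mediator $m$ receives independent noisy copies $M_l$ of these bits, with conditional means $B_{t,l}/2$.
- The outcome receives a flag $\varphi_\sigma$. The flag is set to *on* if $\frac1L\sum_lM_lY_{-u_0,l}>\frac1{16}$ and to *off* otherwise, and is then flipped with probability $\theta$.

The two densities in (5) have the same $(\alpha,B)$ marginal and the same $(\alpha,Y)$ marginal. When $t=u_0$, the layer reads $B$ from the triples with $\tau=t$ and $Y$ from those with $\tau=-t$. *The observed distribution is therefore the same for the fork and the collider.* An intervention that sets $t=-u_0$ makes the layer read $B$ and $Y$ from the same triples, and the flag then tells the two apart.

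**The value of the outcome.** Put
$$\psi=\begin{cases}(1-\hat t)/2&\text{if }\varphi_+\text{ is on},\\ (1+\hat t)/2&\text{if only }\varphi_-\text{ is on},\\ (1+y_5)/2&\text{if both flags are off}.\end{cases}$$
The numerical value of $y$ is $(1-\theta)\psi+\theta\iota$, where $\iota$ is a fixed injection from the bit strings of $y$ into the rationals of $[0,1]$. This value determines the string and is within $\theta$ of $\psi$.

We prove the following properties in Appendix C.

**Lemma 2.** *Suppose that $A$ is the only solution and contains exactly one of $w_+,w_-$. Then the distribution above is generated by an SMCM with graph $\mathcal G_A$ such that:*

*(a) The SMCM is admissible, and $(A,\{m\})$ is its only certificate.*

*(b) Its ATE is within $\delta$ of $\lambda+1$ if $w_+\in A$, and within $\delta$ of $\lambda$ if $w_-\in A$.*

*(c) It is $\kappa$-regular for some $\kappa=\kappa(\delta,\lambda,R)$. Its density can be computed from $(H,k,w_+,w_-)$ in time $p^{O(\kappa)}$.*

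*Parts (a) and (b) also hold for all smaller positive $\varepsilon$ and $\eta$.*

## 5 Conclusion and Discussion

The criterion of Shah et al. identifies the effect from little side information. With at most two confounders, the identified effect can also be computed quickly. With three, an analyst who cannot afford subset search gains nothing over Manski's bounds in the worst case. This remains true if the analyst is told the mediator, the size of the certificate, and that the graph has the form $\mathcal G_A$.

The lower bounds concern specially constructed distributions. The confounder $u_0$ determines the treatment, the other two confounders have many children, and the alphabet sizes and positivity constants deteriorate as $\delta\to0$. Continuous relaxations may still work well on typical data, but a guarantee for them must use assumptions beyond faithfulness and the existence of a certificate. We leave open the best error attainable in polynomial time when the strength of the confounding between $t$ and $y$ is bounded.

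# Appendix

## A Proof of Lemma 1

The marginal density $f^D$ of a set $D$ of bits is obtained by deleting every monomial that contains a bit outside $D$.

**(a)** For disjoint sets $D,E,C$, the statement $D\perp E\mid C$ holds exactly when
$$\Delta=f^{D\cup E\cup C}f^C-f^{D\cup C}f^{E\cup C}$$
vanishes. The multilinear expansion of $\Delta$ has polynomially many terms and can be computed directly.

**(b)** The total variation distance between $\mathbb P(D,E,C)$ and $\mathbb P(D\mid C)\mathbb P(E\mid C)\mathbb P(C)$ is the uniform average of $|\Delta|/(2f^C)$. The uniform average of $|\Delta|$ is at least the absolute value of each coefficient of $\Delta$. These coefficients are multiples of $Q^{-2}$, and $f^C\le\kappa$.

**(c)** Each coefficient of $f$ is the expectation of its monomial. By Hoeffding's inequality, $O_\kappa(Q^2\log p)$ samples estimate all of them to within $1/(3Q)$. Rounding recovers them.

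**(d)** Formula (3) gives $\mathbb E[h(\mathbf s)\mid t=+1]-\mathbb E[h(\mathbf s)\mid t=-1]$, where
$$h(\mathbf s)=\sum_{t'}\mathbb P(t')\,\mathbb E[y\mid\mathbf s,t']\in[0,1].$$
Using marginals, we can evaluate $h$ and sample $\mathbf s$ given $t$ one bit at a time. Averaging $O(\gamma^{-2})$ draws suffices. ∎

## B All or Nothing

We prove Theorem 1, assuming Lemma 2.

**Encoding a formula.** Let $\Phi$ be an $r$-CNF on $N$ variables, with $r\ge3$ and no empty clause. Partition its variables into blocks. For block $i$, choose a vertex set $X_i$, an integer $d_i\ge1$, and an injection from the assignments of the block to the $d_i$-subsets of $X_i$. Call the images *codewords*.

Let $X$ be the disjoint union of the $X_i$, and let $k=\sum_id_i$. The edges of $H$ are:

1. all $(d_i+1)$-subsets of each $X_i$;
2. all $d_i$-subsets of each $X_i$ that are not codewords;
3. for each clause, and each assignment of the blocks it meets that falsifies it, the union of the corresponding codewords.

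A $k$-set with no edge of the first kind meets every $X_i$ in exactly $d_i$ vertices. The second kind forces these vertices to form a codeword. The third kind forces the encoded assignment to satisfy $\Phi$. Conversely, a satisfying assignment gives a $k$-set with no edge. So solutions correspond bijectively to satisfying assignments. Every edge has size at most $R=r\max_id_i$.

**The reduction.** Suppose that $\Phi$ has at most one satisfying assignment, and let $\xi$ be one of its variables. Make $\xi$ a block by itself, with codeword $\{w_+\}$ for true and $\{w_-\}$ for false. Build the distribution of Section 4.

If $\Phi$ is satisfiable, Lemma 2 shows that this is an instance of the problem in Theorem 1 whose answer is the value of $\xi$. Run the supposed algorithm $O(\log N)$ times, stopping each run at its time bound, and take the majority answer. Do this for every $\xi$, and accept if the resulting assignment satisfies $\Phi$.

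An unsatisfiable formula is never accepted, and a uniquely satisfiable one is accepted with probability at least $2/3$. It remains to choose the other blocks.

**Proof of (a).** Take $r=3$, blocks of one variable, $|X_i|=2$ and $d_i=1$. Then $p=2N+4$ and the reduction runs in polynomial time. Apply Fact 2.

For the other two parts, use Fact 2 to fix $r$ such that Unique $r$-SAT has no algorithm with running time $2^{(1-\delta^2)N}\mathrm{poly}(N)$.

**Proof of (b).** Since $\binom{2d}{d}\ge4^d/(2d+1)$, there are constants $d,\ell$ with $\binom{2d}{d}\ge2^\ell$ and $2d\le(1+\delta)\ell$. Split the remaining variables into blocks of length $\ell$, the last possibly shorter, and take $|X_i|=2d$ and $d_i=d$. Then $R$ is constant and $p\le(1+\delta)N+O(1)$. An $O(2^{(1-\delta)p})$-time algorithm would solve Unique $r$-SAT in time $2^{(1-\delta^2)N}\mathrm{poly}(N)$, a contradiction.

**Proof of (c).** Split the remaining variables into $K-2$ nearly equal blocks. Take $d_i=1$, with one vertex for each assignment of the block. Then $k=K-1$, the certificate has size $K$, and $p=O_K(2^{N/(K-2)})$.

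Here $R=r$, so $\kappa$ does not depend on $K$. For large $K$, building an instance takes time $p^{O(\kappa)}=O_K(2^{N/2})$, and $K/(K-2)\le1+\delta$. Thus $p^{(1-\delta)K}=O_K(2^{(1-\delta^2)N})$, which gives the same contradiction.

Taking the largest of the three values of $\kappa$ completes the proof. ∎

## C Proof of Lemma 2

We construct the causal model, determine its independences, and then compute its effect.

### C.1 The causal model

The bounds on $\varepsilon$ and $\eta$ give $|f_1-1|\le\frac14+\frac1{64}+\frac1{64}+\frac18<\frac12$ and $|f_2-1|<\frac12$. The other layers are strictly positive by inspection. Each layer averages to one for each value of $t$, so each is a density.

In layer 1 the covariate bits are uniform. For $J\subseteq X$, write $S_J=\varepsilon\sum_{x\in J}x^{(1)}$. Averaging over the covariates outside $J$ turns $S_1$ into $S_J$ and $S_1^2$ into $S_J^2+\varepsilon^2(n-|J|)$. Hence
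$$\mathrm{Cov}(b_1,y_1\mid J)=\varepsilon^2(k-|J|)+\eta\sum_{e\in H,\ e\subseteq J}\ \prod_{x\in e}x^{(1)}.\tag{6}$$
Distinct monomials are linearly independent, so (6) vanishes identically exactly when $J$ is a solution. For two bits, zero covariance is equivalent to independence.

Let $u_0$ be a uniform bit and set $t=u_0$. We express each layer through a random vector $(X,\mathsf B,\mathsf Y)$, independent of $u_0$, that satisfies
$$\mathsf B\perp\mathsf Y\mid A.\tag{7}$$
In this representation, $b$ is generated from $(t,\mathsf B)$, then $m$ from $b$, and $y$ from $(u_0,m,\mathsf Y)$, each with private noise. Components not mentioned below are constant.

- In layer 1, take $\mathsf B=b_1$ and $\mathsf Y=y_1$. Then (7) follows from (6).
- Layers 2 and 5 need neither $\mathsf B$ nor $\mathsf Y$.
- In layer 3, $\mathsf B$ lists one value of $b_3$ for each value of $t$, drawn given the covariates.
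- In layer 4, $\mathsf Y$ lists one value of $y_4$ for each value of $(u_0,m_4)$, drawn given the covariates. The bit $b_4$ is private noise.
- In the amplifier with $w_\sigma\in A$, use the fork, with $\mathsf B=(B_{\tau l})$ and $\mathsf Y=(Y_{\tau l})$. These are independent given the bits $\alpha_{\tau l}$, which belong to $A$.
- In the other amplifier, use the collider. Now $\mathsf B$ and $\mathsf Y$ are marginally independent, and the layer contributes no bit to $A$.

Concatenate these vectors, taken independently across layers. Property (7) is preserved.

Now generate the covariates in $A$ in order. Let $u_1,u_2$ be independent and uniform on $[0,1]$. By (7), we can generate $\mathsf B$ as a function of $(A,u_1)$ and $\mathsf Y$ as a function of $(A,u_2)$. Then generate the covariates in $\bar A$ in order, from their conditional distribution given $(A,\mathsf B,\mathsf Y)$.

The vectors $\mathsf B$ and $\mathsf Y$ are not additional nodes: each variable that needs one of them computes it from its parents in $\mathcal G_A$. We obtain an SMCM with graph $\mathcal G_A$ and the required distribution. Assumptions 1 to 3 hold with $\mathbf b=\{b\}$.

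### C.2 Proof of Lemma 2(a)

We claim that the conditional independences between two single variables are exactly the following:

- **(I1)** $t\perp x\mid C$, where $x\in X$ and $C\cap\{b,m,y\}=\emptyset$;
- **(I2)** $m\perp v\mid C$, where $v\in X\cup\{t\}$, $b\in C$ and $y\notin C$;
- **(I3)** $b\perp y\mid\{t,m\}\cup A$.

**These are d-separations.** For (I1), a path from $t$ enters $\{b,m,y\}$ along $t\to b$ or $u_0\to y$. No edge is directed out of this set, so the path has a collider in it. That collider has no descendant in $C$.

For (I2), a path from $m$ starts with $m\leftarrow b$ or $m\to y$. It is blocked at $b$ in the first case and at the collider $y$ in the second.

For (I3), consider the first edge of a path from $y$. If it comes from $m$ or from $A$, the path is blocked there. If it comes from $u_0$, the path is blocked at $t$. If it comes from $u_2$, the path next enters $\bar A$. No edge is directed out of $\bar A$, so the path has a collider there with no conditioned descendant.

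**There are no other independences.** We use two observations.

First, it suffices to show dependence inside one layer, provided we show it for every nondegenerate distribution of $t$. Indeed, fix the bits of the conditioning set $C$ that belong to the other layers. The layers are positive and independent given $t$, so this only replaces the distribution of $t$ by another nondegenerate one.

Second, let $v_1,\dots,v_s$ be independent nondegenerate bits. Let $v$ be a bit whose conditional mean is an affine function of them, with nonzero slopes and values in $(-1,1)$. Then:

> $(\ast)$ Given any set of the remaining $v_j$, the bits $v$ and $v_1$ are dependent. Given $v$ and any set of the remaining $v_j$, the bits $v_1$ and $v_2$ are dependent.

Averaging out some of the $v_j$ leaves the other slopes unchanged, which proves the first statement. In the second, the conditional distribution is proportional to $\mathbb P(v_1)\mathbb P(v_2)(a_0+a_1v_1+a_2v_2)$ with $a_1a_2\neq0$. The $2\times2$ table of the last factor has determinant $-4a_1a_2\ne0$.

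We now go through the layers.

*Layer 2.* Given a set $J$ of other covariates, the density of two covariate bits $v,x$ is proportional to $g_0+(v+x)g_1+\varepsilon^2vx$. Here $g_0$ and $g_1$ are functions of $J$, and the uniform averages of $g_0$ and $g_1^2$ are $1$ and $\varepsilon^4|J|$. Independence would require $\varepsilon^2g_0=g_1^2$, and hence $\varepsilon^2|J|=1$, which is false. So two covariates are always dependent.

*Layer 3.* The pair $(b,m)$ is always dependent, because $m_3$ has mean $b_3/2$ given $t$ and the other bits of the layer. Applying $(\ast)$ to $b_3$ shows that $(b,t)$ and $(b,x)$ are always dependent, and that $(t,x)$ is dependent when $b\in C$. Conditioning also on $m_3$ only multiplies the relevant table by a positive function of $b_3$.

When $b\notin C$, apply $(\ast)$ to $m_3$, whose mean given $t$ and the covariates is $(t/4+S_3)/2$. This shows that $(m,t)$ and $(m,x)$ are dependent, and that $(t,x)$ is dependent if $m\in C$.

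*Layer 4.* The bits $t$, $m_4$ and $x^{(4)}$, $x\in X$, are independent, and remain so given $b_4$. By $(\ast)$, the pairs $(y,t)$, $(y,m)$ and $(y,x)$ are always dependent. The pairs $(t,x)$, $(t,m)$ and $(m,x)$ are dependent when $y\in C$. Averaging out $m_4$ gives $y_4$ the mean $t/4+b_4/8+S_4$, so $(b,y)$ is dependent when $m\notin C$.

*Layer 5.* We have $\mathrm{Cov}(b_5,\hat t)=(1-2\theta)\mathrm{Var}(t)/2>0$. So $(b,y)$ is dependent when $t\notin C$.

*Layer 1.* By (6), the pair $(b,y)$ is dependent when $C\cap X\ne A$.

These cases cover everything outside (I1) to (I3), which proves the claim.

An independence between two sets implies the independence of every pair drawn from them. By the claim, each such pair is d-separated, and therefore so are the sets. This proves faithfulness.

Finally, (I1) to (I3) show that $(A,\{m\})$ is a certificate. In any certificate, (1) forces the union of the two sets to be $A\cup\{m\}$. Condition (2) excludes $m$ from $\mathbf z^{(i)}$ and every covariate from $\mathbf z^{(o)}$. So the certificate is unique.

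### C.3 Proof of Lemma 2(b)

Conditioning on $u_0$ gives
$$\mathrm{ATE}=\mathbb E[ty]+\tfrac12\mathbb E[y\mid do(t=+1),u_0=-1]-\tfrac12\mathbb E[y\mid do(t=-1),u_0=+1].\tag{8}$$

Fix the values of $u_0$ and $t$, and consider one amplifier. The products $M_lY_{-u_0,l}$ are independent bits. In (5), $\mathbb E[BY]$ equals $1/4$ for the fork and $0$ for the collider. So the products have mean $1/8$ if $t=-u_0$ and the layer uses the fork, and mean $0$ in every other case.

By Hoeffding's inequality, their average lies on the wrong side of $1/16$ with probability at most $e^{-L/512}\le\theta$. Including the final flip, with probability at least $1-2\theta$ the flag $\varphi_\sigma$ is on if $t=-u_0$ and $w_\sigma\in A$, and off otherwise.

Without intervention, both flags are therefore off with probability at least $1-4\theta$. Since $\mathbb E[t(1+y_5)/2]=\rho-\frac12$ and $|y-\psi|\le\theta$,
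$$\big|\mathbb E[ty]-(\rho-\tfrac12)\big|\le5\theta.$$

Now set $t=-u_0$. With probability at least $1-5\theta$, both flags behave as described and $\hat t=u_0$. On this event, $\psi=(1-u_0)/2$ if $w_+\in A$, and $\psi=(1+u_0)/2$ if $w_-\in A$. The last two terms of (8) thus contribute within $6\theta$ of $+\frac12$ in the first case, and within $6\theta$ of $-\frac12$ in the second.

So the ATE is within $11\theta$ of $\rho$ or of $\rho-1$, respectively. Since $|\rho-(\lambda+1)|\le\theta$ and $12\theta\le\delta$, part (b) follows. Parts (a) and (b) used only the positivity of $\varepsilon,\eta$ and their upper bounds.

### C.4 Proof of Lemma 2(c)

The density is the product of the seven layer densities. Each is bounded above and below by positive constants that depend only on $\delta$ and $\lambda$.

The two amplifiers involve a constant number of bits and have fixed dyadic probabilities. As noted after (5), their observed densities do not depend on $A$. The other five layers are explicit polynomials of degree $O(R)$, with dyadic coefficients whose denominators are at most $p^{O(R)}$ up to a constant factor. Multiplying them out proves part (c). ∎

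## D Matching Algorithms

We prove Theorem 2. By faithfulness, independence and d-separation agree on observed variables.

**Proof of (a).** Let $(\mathbf z^{(i)},\mathbf z^{(o)})$ be a certificate with union $\mathbf z$. Then $\mathbf z^{(i)}\subseteq I$. Each member of $\mathbf z\cap I$ is d-separated from $t$, and hence so is the set. Applying weak union to the second statement in (2) gives
$$\mathbf z\setminus I\ \perp_d\ t\mid\mathbf b,\ \mathbf z\cap I.$$
Statement (1) is unchanged. After computing $I$, we therefore need only two tests for each $\mathbf z$.

**Proof of (b).** No member of $I$ is a child of $u_0$. So if there are at most two confounders, no member of $I$ has two unobserved parents.

The set $I$ consists of the observed nodes that have no common ancestor with $t$. It therefore contains all observed ancestors of its members.

*Claim.* Let $C$ be a set of observed nodes. If a path between observed nodes outside $C\cup I$ is open given $C\cup I$, then it is open given $C$.

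Suppose that the path contains a node of $I$. This node is conditioned on, so it must be a collider. Its two neighbors on the path are distinct parents, and at least one of them is observed. That parent lies in $I$ and is a non-collider, so it blocks the path. Hence the path avoids $I$.

Colliders are observed, so no collider of the path is an ancestor of $I$. Each is therefore an ancestor of $C$, which proves the claim.

By the claim, adding $I$ to the conditioning set preserves (1). It also preserves $v\perp_dt\mid\mathbf b,\mathbf z^{(i)}$ for every $v\in\mathbf z^{(o)}\setminus I$. So $(I,\mathbf z^{(o)}\setminus I)$ is a certificate, and Fact 1 applies.

**Proof of (c).** Suppose that a certificate exists. By the proof of (b), there is one of the form $(I,\mathbf z^{(o)})$, and necessarily $\mathbf z^{(o)}\subseteq O$. The pair $(I,O)$ satisfies (2) by definition, so only (1) needs proof.

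The only confounder is $u_0$, so all parents of members of $I$ lie in $I$. We show that all parents of members of $O$ lie in $O\cup I\cup\mathbf b$. Let $w\notin I\cup\mathbf b$ be a parent of $v\in O$. Then $w\ne t$, because $v\notin\mathbf b$. Suppose that a path from $t$ to $w$ is open given $\mathbf b\cup I$. It either passes through $v$ or extends along $w\to v$, and both cases contradict $v\in O$. Thus $w\perp_dt\mid\mathbf b,I$. This excludes $w=u_0$ and $w=y$, so $w\in O$.

Suppose now that a path from $\mathbf b$ to $y$ is open given $\{t\}\cup I\cup O$. Shorten it so that only its first node lies in $\mathbf b$. A node of $I\cup O$ on the path would be a collider with both neighbors in $I\cup O\cup\mathbf b$. At least one of these neighbors would be a conditioned non-collider. So the path avoids $I\cup O$.

A directed path can enter $I\cup O$ only from $\mathbf b$. Hence every collider of our path is an ancestor of $t$ or of $\mathbf b$.

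Put $C=\{t\}\cup I\cup\mathbf z^{(o)}$. If all colliders are ancestors of $C$, the path is open given $C$, contradicting (1) for $(I,\mathbf z^{(o)})$. Otherwise, let $c$ be the collider nearest to $y$ that is not an ancestor of $C$. There is a directed path from $c$ to $\mathbf b$, and it avoids $C$. Follow the original path from $y$ until it first meets this directed path, and then follow the directed path to $\mathbf b$. The resulting path is open given $C$, which is again a contradiction. ∎

## E Certification with Two Confounders

We prove Theorem 3. Let $(H,k)$ have at most one solution. The observed variables are $t,b,y$ and $X$. Keep layers 1, 2 and 5, omit the amplifiers, and replace layers 3 and 4 by
$$f_3'=(1+tb_3/2)(1+b_3S_3),\qquad f_4'=1+y_4(t/4+S_4).$$
Give the strings of $y$ any distinct rational values in $[0,1]$. Regularity follows as in Appendix C.4.

**Dependences.** We argue layer by layer, as in Appendix C.2.

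- Layer 2 makes any two covariates dependent.
- Layer 5 makes $(t,b)$ always dependent, and $(b,y)$ dependent when $t\notin C$.
- Layer 1 makes $(b,y)$ dependent unless $C\cap X$ is a solution.
- By $(\ast)$, $f_4'$ makes $(y,t)$ and $(y,x)$ always dependent, and $(t,x)$ dependent when $y\in C$.
- In $f_3'$, the conditional table of $(b_3,x^{(3)})$ is a positive function of $b_3$ times $1+b_3(s+\varepsilon x^{(3)})$, where $s$ is the contribution of the conditioned covariates. Its odds ratio exceeds one, so $(b,x)$ is always dependent. When $b\notin C$, the same argument applied to $1+t(s+\varepsilon x^{(3)})/2$ makes $(t,x)$ dependent.

The only possible independences between single variables are therefore
$$t\perp x\mid C\quad(b\in C,\ y\notin C),\qquad\qquad b\perp y\mid\{t\}\cup A\quad(A\text{ a solution}).\tag{9}$$

**If $A$ is the solution.** Use the edges $t\leftarrow u_0\to y$ and $t\to b$, the edges $b\to x$ for all $x\in X$, and a complete acyclic graph on $X$ with $A$ first. Add $x\to y$ for $x\in A$, and $x\leftarrow u_1\to y$ for $x\in\bar A$.

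Set $t=u_0$. Let $\mathsf Y$ consist of $y_1$ and one value of $y_4$ for each value of $u_0$. Then $(X,\mathsf Y)\perp t\mid b$ by construction, and $\mathsf Y\perp b\mid A$ by (6). So we can generate $b$ from $t$, then $A$ from $b$, and $\mathsf Y$ as a function of $(A,u_1)$. We then generate $\bar A$ from $(b,A,\mathsf Y)$, and $y$ from $(u_0,\mathsf Y)$.

Both statements in (9) are d-separations. For the first, a path from $t$ is blocked at the non-collider $b$ or at the collider $y$. For the second, a path from $y$ is blocked in $A$, at $t$, or at a collider in $\bar A$. So the model is admissible, and $(\emptyset,A)$ is a certificate.

**If there is no solution.** Use the same graph with $A=X$, delete $u_1$, and add $b\to y$. Generate $X$ from $b$, and $y$ from $(u_0,b,X)$. Only the first statement in (9) remains, and it is still a d-separation. The model is admissible. It has no certificate, because $b$ and $y$ are adjacent.

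Thus a certificate exists exactly when $(H,k)$ has a solution. The encodings in parts (a) and (b) of Appendix B, together with Fact 2, complete the proof. ∎

## F Proof of Proposition 1

Let $n=p-4$. Choose $A$ uniformly among the $2^{n-1}$ subsets of $X$ that contain exactly one of $w_+,w_-$. Take $k=|A|$, and let the edges of $H$ be the singletons outside $A$. Then $A$ is the only solution.

Apply Lemma 2 with $\lambda=0$ and with $\delta/2$ in place of $\delta$, using the same $\varepsilon,\eta$ for every $A$. An estimate with error at most $1/2-\delta$ reveals which of $w_+,w_-$ lies in $A$.

Only $f_1$ depends on $A$, and $f_1\to1$ uniformly as $\varepsilon,\eta\to0$. Choose them so small that, for every $A$, the whole sample is within total variation $1/12$ of a reference sample drawn with $f_1$ replaced by $1$.

By Appendix C.2, the answer to a query is determined by (I1) and (I2) alone, unless its conditioning set is $\{t,m\}\cup A$. Run the algorithm on the reference sample, answering every query according to (I1) and (I2). This run is independent of $A$. It names the correct member of $\{w_+,w_-\}$ with probability at most $1/2$. It uses the conditioning set $\{t,m\}\cup A$ with probability at most $q/2^{n-1}$.

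Coupling this run with the true one gives
$$\frac23\le\frac12+\frac1{12}+\frac q{2^{n-1}}.$$
Hence $q\ge2^{n-1}/12=2^p/384$. ∎
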